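# A note on the worst-case efficiency of adaptive group lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive group lasso is √n-consistent whenever the penalties on the relevant factors are negligible, whatever data-dependent penalties the irrelevant factors receive. We determine how much efficiency can be lost under this condition in a fixed linear model with homoscedastic errors. The loss is the asymptotic mean squared error of a relevant coefficient relative to unpenalized least squares, maximized over tuning rules and over designs with $q$ irrelevant factors of size at most $m$. For $q=1$ its supremum over $m$ is $1.8319\ldots$, twice Catalan's constant. For fixed $q\ge2$ and $m\to\infty$ it is asymptotic to $\frac12(q-1)\log m$. With least squares weights and one data-driven tuning parameter, its exact order is $\log\log m$. For fixed $q\ge3$, that order is attained by Cp, AIC and GCV. The extremal designs are ill-conditioned.

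## 1. Introduction

The group lasso of Yuan and Lin (2006) selects predictors in groups, or factors. Following Zou (2006), Wang and Leng (2008) gave each factor its own data-dependent penalty and called the result *adaptive group lasso* (agLasso); see also Bach (2008) and Wei and Huang (2010). Their theory has two levels. If the penalties on the relevant factors are negligible, agLasso is $\sqrt n$-consistent. If the penalties on the irrelevant factors are also large, it is selection consistent and as efficient as the oracle. Only the first statement is available when the tuning overfits, as Wang and Leng report for Cp, AIC and GCV. That statement comes with no constant. One might hope to strengthen it by showing that shrinking exact zeros is never much worse than leaving them unpenalized.

The best-known negative results on oracle estimators do not settle this question, because they use coefficients that change with the sample size (Leeb and Pötscher, 2008; Pötscher and Schneider, 2009; Amann and Schneider, 2018). Three other results are closer. Leamer and Chamberlain (1976) wrote a ridge estimator as an average of all subset regressions. Berk et al. (2013) showed that choosing among subset regressions on $D$ variables can move an estimate by order $\sqrt D$ standard errors. Bellec and Yang (2020), building on Kneip (1994), showed that a single ridge parameter can be tuned at a dimension-free cost. For $q$ irrelevant factors of size $m$, the first two results lead to an efficiency loss of order at most $qm$. The third relies on an ordering of the estimators that fails with two penalties.

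In this note we find the actual dependence on the factor size. One irrelevant factor can inflate the mean squared error by at most 83.2%, however large the factor is. Two can inflate it without bound. For fixed $q\ge2$, the worst loss is asymptotic to $\frac12(q-1)\log m$ under arbitrary weights, and is of order $\log\log m$ under least squares weights. With three irrelevant factors, the latter order is reached by the Cp-tuned procedure that Wang and Leng implement. To our knowledge, these bounds are new.

Section 2 defines the loss and Section 3 states the results. Section 4 gives the extremal designs. The proofs are in the Appendix.

## 2. Adaptive group lasso

### 2.1. Model and notation

We observe $n$ independent copies of $(x,y)$, where $y=x^\top\beta+\varepsilon$. The error $\varepsilon$ is independent of $x\in\mathbb R^d$, with mean zero and variance $\sigma^2\in(0,\infty)$. The matrix $\Sigma=E(xx^\top)$ is finite and positive definite. The model is fixed as $n\to\infty$.

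The coefficients form $p$ factors $\beta_j\in\mathbb R^{d_j}$. We list the irrelevant ones first, so that $\beta_j=0$ for $j\le q$ and $\beta_j\ne0$ for $q<j\le p$. Subscripts $a$ and $b$ denote the relevant and irrelevant blocks, and $D=\sum_{j\le q}d_j$. We write $X$ for the design matrix, $Y$ for the response vector, and $\tilde\beta$ for the least squares estimator.

### 2.2. The agLasso estimator and its relative risk

The agLasso estimator $\hat\beta$ minimizes

$$\frac12\|Y-X\beta\|^2+n\sum_{j=1}^p\lambda_j\|\beta_j\|,$$

where the $\lambda_j\ge0$ may depend on the data. Theorem 1 of Wang and Leng (2008) gives $\hat\beta-\beta=O_p(n^{-1/2})$ under the condition

$$\sqrt n\max_{j>q}\lambda_j\to_p0.\tag{2.1}$$

For a vector $c\ne0$, define

$$T_n=\frac{\sqrt n\,c^\top(\hat\beta_a-\beta_a)}{\{\sigma^2c^\top(\Sigma^{-1})_{aa}c\}^{1/2}},\qquad R=\lim_{k\to\infty}\limsup_{n\to\infty}E\min(T_n^2,k).$$

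Thus $T_n$ is the error in units of the least squares standard error, and $R$ is the asymptotic relative risk. The truncation discards events of vanishing probability. Least squares has $R=1$, and the oracle has $R\le1$.

### 2.3. Tuning parameter selection

Wang and Leng reduce the $p$ tuning parameters to one by setting

$$\lambda_j=\lambda\|\tilde\beta_j\|^{-\gamma},\tag{2.2}$$

where $\gamma>0$ is fixed. Write $\mathrm{RSS}=\|Y-X\hat\beta\|^2$ and $\tilde\sigma^2=\|Y-X\tilde\beta\|^2/(n-d)$. Three of their criteria for choosing $\lambda\ge0$ are

$$\mathrm{Cp}=\frac{\mathrm{RSS}}{\tilde\sigma^2}-n+2\,df,\qquad \mathrm{AIC}=\log\frac{\mathrm{RSS}}n+\frac{2\,df}n,\qquad \mathrm{GCV}=\frac{\mathrm{RSS}}{(1-df/n)^2},\tag{2.3}$$

where

$$df=\sum_{j=1}^p\Big\{I(\hat\beta_j\ne0)+(d_j-1)\frac{\|\hat\beta_j\|}{\|\tilde\beta_j\|}\Big\}.$$

This is the formula of Yuan and Lin (2006). We do not study the unbiased alternative of Bernardi et al. (2025).

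Consider all models with at most $q$ irrelevant factors, each of size at most $m$, and all $c\neq0$. We take the supremum of $R$ over these and over one of three classes of tuning rules:

- $R_{\rm all}(q,m)$ allows every rule satisfying (2.1).
- $R_{\rm ls}(q,m)$ allows every rule of the form (2.2), with data-dependent $\lambda$, satisfying (2.1).
- $R_{\rm cp}(q,m)$ uses (2.2) with $\lambda$ minimizing a given criterion in (2.3).

Lemma 4 in the Appendix shows that the last class satisfies (2.1). Hence $R_{\rm cp}\le R_{\rm ls}\le R_{\rm all}$.

## 3. Theoretical properties

Let $G=\sum_{k\ge0}(-1)^k(2k+1)^{-2}$ be Catalan's constant.

**Theorem 1** (*One Irrelevant Factor*). *For every $m$, $R_{\rm all}(1,m)\le2G=1.8319\ldots$. Both $R_{\rm all}(1,m)$ and $R_{\rm ls}(1,m)$ tend to $2G$ as $m\to\infty$.*

So for $q=1$ the consistency theorem does hold with a universal constant. The next result shows that this is the only such case.

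**Theorem 2** (*Arbitrary Weights*). *There is an absolute constant $c_0>0$ such that, for all $q\ge2$ and $m\ge1$,*

$$c_0\,q\log(m+1)\le R_{\rm all}(q,m)\le q\log(m+1)+\tfrac32.$$

*For each fixed $q\ge2$,*

$$\lim_{m\to\infty}\frac{R_{\rm all}(q,m)}{\log m}=\frac{q-1}2.$$

The growth in $m$ comes from partial shrinkage. With $q=2$, a rule that keeps or drops each irrelevant factor and then refits has only four estimators to choose from, so its relative risk is at most four. The agLasso estimator can be arbitrarily worse than all such rules.

**Theorem 3** (*Least Squares Weights*). *For fixed $q\ge2$ and $\gamma>0$, as $m\to\infty$,*

$$\frac12-o(1)\le\frac{R_{\rm ls}(q,m)}{\log\log m}\le\frac{q-1}2+o(1).$$

*In particular, $R_{\rm ls}(2,m)\sim\frac12\log\log m$.*

The restriction (2.2) was introduced to save computation. By Theorems 2 and 3 it also has a statistical benefit, since it reduces the worst loss from order $\log m$ to order $\log\log m$. We do not determine the constant for $q\ge3$.

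The lower bounds so far use tuning rules chosen to be unfavorable. Standard criteria can be as bad in order.

**Theorem 4** (*Cp, AIC and GCV*). *There is an absolute constant $c_1>0$ with the following property. For each $\gamma>0$ and all sufficiently large $m$, there is a model with one relevant variable and three irrelevant factors, of unequal sizes at most $m$, in which each criterion in (2.3) gives*

$$\liminf_{n\to\infty}P(T_n^2>c_1\log\log m)\ge0.6.$$

*Consequently, $R_{\rm cp}(q,m)$ is of exact order $\log\log m$ for every fixed $q\ge3$.*

Thus even the median squared error is unbounded relative to least squares. We leave open whether two irrelevant factors suffice for these criteria. None of the results conflicts with the oracle theorem of Wang and Leng, which also assumes $\sqrt n\min_{j\le q}\lambda_j\to_p\infty$.

## 4. Extremal designs

Let $A=(A_1,\ldots,A_q)$ be an invertible $D\times D$ matrix, where $A_j$ has $d_j$ columns, and let $\|v\|<1$. Take one relevant variable $x_a\sim N(0,1)$ with coefficient one, take $\sigma=1$, and put

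$$x_b=A^\top\{x'-(1-\|v\|^2)^{-1/2}v\,x_a\},\tag{4.1}$$

where $x'\sim N(0,I_D)$ is independent of $x_a$. Each example specifies $A$ and the direction of $v$.

The examples use columns on widely separated scales, a device also found in the lasso paths of Mairal and Yu (2012). They are severely ill-conditioned, and we make no claim about typical data.

**Example 1** (for Theorem 2). Draw independent vectors $f_{ji}\sim N(0,I_{m+1})$ for $j\le q$ and $i\le m$. Divide the first coordinate of each by $\sqrt m$ to obtain $f'_{ji}$. For a small $\rho>0$, let the $i$th column of $A_j$ be $\rho^if'_{ji}$. Embed $\mathbb R^{m+1}$ in $\mathbb R^{qm}$, and perturb $A$ slightly to make it invertible. The direction of $v$ is the first coordinate axis.

In this design the weights can select about $m^{q-1}$ well-separated hyperplanes.

**Example 2** (for Theorem 3). For a large integer $N$, put $h=N^6$ and $U=h^N$. Let $\mathcal S_0$ have orthonormal basis $e_0,\ldots,e_N$, and put

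$$f_0=e_0-e_1-\cdots-e_N,\qquad f_l=e_l\quad(1\le l\le N).$$

For $1\le l\le N$, let $\mathcal S_l$ have dimension $U^2h^{-l}$.

Define a block diagonal matrix $B_1$ on $\mathcal S_0\oplus\cdots\oplus\mathcal S_N$. Its block on $\mathcal S_0$ has columns $N^{-2}h^{-l/2}f_l$ for $0\le l\le N$. Its block on $\mathcal S_l$ is $h^{-l/2}I$ for $l\ge1$. Define $B_2$ in the same way, with $h^{l/2}$ in place of $h^{-l/2}$. Set

$$A_1=\begin{pmatrix}B_1&0&0\\0&0&0\\0&U^{-1/2}I_{U^4}&0\\0&0&\delta_1\\0&0&0\end{pmatrix},\qquad A_2=\begin{pmatrix}B_2&0\\U^{-3}I&0\\0&0\\0&0\\0&\delta_2\end{pmatrix},$$

where $\delta_1=U^{-9}$ and $\delta_2=\delta_1(NU)^{-1/(2\gamma)}$. The direction of $v$ is $e_0$.

The last column of each factor controls its least squares weight. The large blocks force the second factor to shrink as the first grows along the solution path. The fit in $\mathcal S_0$ then passes close to $N$ different subset regressions.

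**Example 3** (for Theorem 4). Put

$$\Lambda=\tfrac12\sqrt{\log N},\qquad\delta_3=\delta_1U^{-4/\gamma},\qquad J=\lceil U^6/\delta_3\rceil.$$

Add $J+2$ zero rows to $A_1$ and $A_2$ of Example 2. Then add a third factor

$$A_3=\begin{pmatrix}e_0/\Lambda&0&0\\-1&0&0\\0&\delta_3&0\\0&0&J^2I_J\end{pmatrix},$$

whose first row block consists of the old rows. Take $v=e_0/\sqrt2$.

The term $(d_3-1)\|\hat\beta_3\|/\|\tilde\beta_3\|$ in $df$ steers the criteria to a point where the first coefficient of this factor nearly vanishes. At such a point the error in the relevant coefficient is large.

## Appendix

### A.1. The limit problem

The reduction below follows Knight and Fu (2000). The splitting of the error into an oracle part and a remainder is as in Magnus and Durbin (1999). Put

$$\Sigma_n=\frac{X^\top X}n,\quad z_n=\frac{\sqrt n(\tilde\beta-\beta)}\sigma,\quad \hat u_n=\frac{\sqrt n(\hat\beta-\beta)}\sigma,\quad w_{nj}=\frac{\sqrt n\lambda_j}\sigma.$$

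Then $\Sigma_n\to_p\Sigma$ and $z_n\to_dz\sim N(0,\Sigma^{-1})$.

Let $B=\Sigma_{aa}^{-1}\Sigma_{ab}$ and $H=\Sigma_{bb}-\Sigma_{ba}B$. Choose a square matrix $A$ with $A^\top A=H$, and scale $c$ so that $c^\top(\Sigma^{-1})_{aa}c=1$. Define

$$\xi=Az_b,\quad v=-A^{-\top}B^\top c,\quad v_0=(c^\top\Sigma_{aa}^{-1}c)^{1/2},\quad \xi_0=c^\top(z_a+Bz_b)/v_0.$$

Then $\bar\xi=(\xi_0,\xi)$ is standard normal and $\bar v=(v_0,v)$ is a unit vector. Model (4.1) produces its prescribed $A$ and $v$.

For $w\in[0,\infty]^q$, let $u=u(w)$ minimize $\frac12\|\xi-Au\|^2+\sum_jw_j\|u_j\|$, and put $r=\xi-Au$. The minimizer is unique and is characterized by

$$\|A_j^\top r\|\le w_j\ \text{ for all }j,\qquad A_j^\top r=w_ju_j/\|u_j\|\ \text{ if }u_j\ne0.\tag{A.1}$$

**Lemma 1.** *Consider a sequence of samples along which $\Sigma_n\to\Sigma$, $z_n\to z$, $w_{nj}\to0$ for $j>q$, and $w_{nj}\to w_j\in[0,\infty]$ for $j\le q$. Then $\hat u_{nb}\to u(w)$ and*

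$$T_n\to T(w):=v_0\xi_0+v^\top Au(w).$$

**Proof.** The vector $\hat u_n$ minimizes

$$\tfrac12(u-z_n)^\top\Sigma_n(u-z_n)+\sum_{j\le p}w_{nj}\|u_j+\sqrt n\beta_j/\sigma\|.$$

Comparison with $u=0$ shows that $\hat u_n$ is bounded. Put $g_n=\Sigma_n(z_n-\hat u_n)$. Optimality gives $\|g_{nj}\|\le w_{nj}$, with $g_{nj}=w_{nj}\hat\beta_j/\|\hat\beta_j\|$ when $\hat\beta_j\ne0$.

In particular $g_{na}\to0$. So any limit point $(u_a,u_b)$ of $\hat u_n$ has $u_a=z_a+B(z_b-u_b)$. Along the same subsequence $g_{nb}\to H(z_b-u_b)$, and hence $u_b$ satisfies (A.1). □

The same argument shows that $u(w)$ is continuous in $(\xi,w)$.

Under (2.2), $w_{nj}=\tau_n\|z_{nj}\|^{-\gamma}$ for $j\le q$, where $\tau_n=(\sqrt n/\sigma)^{1+\gamma}\lambda$. Condition (2.1) holds whenever $\tau_n$ is bounded. We write $u(\tau)$, $r(\tau)$ and $T(\tau)$ when $w_j=\tau\|z_j\|^{-\gamma}$.

Since $[0,\infty]^q$ is compact, we may pass to weakly convergent subsequences and apply Lemma 1 through the Skorokhod representation. This gives

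$$R\le E\sup_wT(w)^2\ \text{ under (2.1)},\qquad R\le E\sup_\tau T(\tau)^2\ \text{ if (2.2) also holds}.\tag{A.2}$$

By continuity, both suprema may be restricted to finite positive arguments.

For $t\in[0,\infty)^q$, define

$$K_j=A_jA_j^\top,\qquad M_t=I+\sum_jt_jK_j,\qquad S_t=I-M_t^{-1}.$$

Part (i) of the next lemma is the familiar ridge form of group lasso (see Bach, 2008). Part (ii) is a grouped version of the identity of Leamer and Chamberlain (1976).

**Lemma 2.**

*(i) If $w\in(0,\infty)^q$ and $t_j=\|u_j(w)\|/w_j$, then $Au(w)=S_t\xi$. Conversely, for any $t$, the weights $w_j=\|A_j^\top M_t^{-1}\xi\|$ give $Au(w)=S_t\xi$.*

*(ii) All $S_t$ lie in the convex hull of $\prod_{j\le q}(d_j+1)$ fixed symmetric matrices with eigenvalues in $[0,1]$.*

*(iii) The functions $\ell_j(t)=t_j\operatorname{tr}(K_jM_t^{-1})$ take values in $[0,d_j]$ and satisfy*

$$S_t-S_{t'}\preceq\sum_j\{\ell_j(t)-\ell_j(t')\}_+\,I.\tag{A.3}$$

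**Proof.** (i) By (A.1), $u_j=t_jA_j^\top r$, so $\xi=M_tr$. Conversely, $r=M_t^{-1}\xi$ and $u_j=t_jA_j^\top r$ satisfy (A.1) for the stated weights.

(ii) For a set $\mathcal I$ of columns, let $P_{\mathcal I}$ be the projection onto their span, and let $k_j(\mathcal I)$ be the number taken from factor $j$. Put

$$\pi_{\mathcal I}=\det(A_{\mathcal I}^\top A_{\mathcal I})\prod_jt_j^{k_j(\mathcal I)}.$$

Expansion in principal minors gives, for every vector $y$,

$$\det(M_t)(1+y^\top M_t^{-1}y)=\det(M_t+yy^\top)=\sum_{\mathcal I}\pi_{\mathcal I}\{1+y^\top(I-P_{\mathcal I})y\}.$$

Thus $S_t=\sum\pi_{\mathcal I}P_{\mathcal I}/\sum\pi_{\mathcal I}$. Among sets with the same counts $(k_1,\ldots,k_q)$, the relative weights do not depend on $t$. Averaging within each such class gives the required matrices.

(iii) The range of $\ell_j$ follows from $M_t\succeq I+t_jK_j$. Note also that $\sum_j\ell_j(t)=\operatorname{tr}S_t$.

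Let $s$ be the coordinatewise maximum of $t$ and $t'$. Each $s_j$ equals $t_j$ or $t_j'$, and $M_s^{-1}$ is dominated by both $M_t^{-1}$ and $M_{t'}^{-1}$. Hence $\ell_j(s)\le\max\{\ell_j(t),\ell_j(t')\}$. Since $S_s-S_{t'}\succeq0$,

$$S_t-S_{t'}\preceq S_s-S_{t'}\preceq\operatorname{tr}(S_s-S_{t'})\,I,$$

and (A.3) follows. □

We also need a converse to (A.2). For every invertible $A$ with $q$ factors of size at most $m$, and every unit vector $e$,

$$R_{\rm all}(q,m)\ge E\sup_t(e^\top S_t\xi)^2,\qquad R_{\rm ls}(q,m)\ge E\sup_\tau\{e^\top Au(\tau)\}^2.\tag{A.4}$$

To see this, use model (4.1) with $v=\rho e$, and fix finitely many values of $t$, or of $\tau$. Each value defines weights that are almost everywhere continuous functions of $z_b$. For $t$, these are the weights in Lemma 2(i), with no penalty on the relevant variable.

Let $V$ be the largest value of $|e^\top Au|$ among these candidates. Consider the rule that substitutes the statistic $\sqrt n\tilde\beta_b$ for $z_b$ and chooses a maximizing candidate. It satisfies (2.1), and Lemma 1 gives

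$$R^{1/2}\ge\rho(EV^2)^{1/2}-(1-\rho^2)^{1/2}.$$

Now let $\rho\to1$, and let the finite set increase to a dense set.

### A.2. Two further lemmas

If $Z_1,\ldots,Z_k$ are centered normal with variances at most one, then $P(\max_i Z_i^2>s)\le ke^{-s/2}$. Integration gives

$$E\max_iZ_i^2\le2+2\log k.\tag{A.5}$$

Put $\theta_t=(v_0,S_tv)$. Since $0\preceq S_t\preceq I$, we have $\|\theta_t-\bar v/2\|\le1/2$. The next proof extends to several penalties the binning argument in Lemma 5.2 of Bellec and Yang (2020).

**Lemma 3.** *Fix $q\ge2$. Suppose that on a set $\mathcal T\subset[0,\infty)^q$ some real functions $\ell_1,\ldots,\ell_q$ satisfy (A.3) and $|\ell_j-\ell_q|\le L$. Then, as $L\to\infty$,*

$$E\sup_{t\in\mathcal T}(\theta_t^\top\bar\xi)^2\le\Big\{\frac{q-1}2+o(1)\Big\}\log L,$$

*uniformly in $A$, $\bar v$ and $\mathcal T$.*

**Proof.** Partition $\mathcal T$ by rounding down, to multiples of $\delta$, the numbers $v^\top S_tv$ and $\ell_j(t)-\ell_q(t)$ for $j<q$.

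Take $t,t'$ in one cell, labeled so that $\ell_q(t)\le\ell_q(t')$. Then $\ell_j(t)-\ell_j(t')\le\delta$ for every $j$. By (A.3), every eigenvalue $\kappa$ of $\Gamma=S_{t'}-S_t$ satisfies $\kappa\ge-q\delta$. Also $|\kappa|\le1$, so $\kappa^2\le\kappa+2q\delta$. Therefore

$$\|\theta_t-\theta_{t'}\|^2\le v^\top\Gamma v+2q\delta\le(2q+1)\delta.$$

It follows that, for $\epsilon\le1$, the set $\{\theta_t:t\in\mathcal T\}$ contains an $\epsilon$-net of size at most

$$\mathcal N(\epsilon)=L^{q-1}(C_q/\epsilon)^{2q},$$

where $C_q$ depends only on $q$.

Take $\epsilon_k=2^{-k}/\log L$. Write each $\theta_t$ as its nearest point in the first net plus the successive differences of its nearest points in the finer nets. The $k$th difference has norm at most $3\epsilon_k$ and takes at most $\mathcal N(\epsilon_k)^2$ values. By (A.5) and Minkowski's inequality, the square root of the expectation is at most

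$$\frac12+\frac12\sqrt{2+2\log\mathcal N(\epsilon_0)}+\sum_{k\ge1}3\epsilon_k\sqrt{2+4\log\mathcal N(\epsilon_k)}.$$

The series tends to zero, and $\log\mathcal N(\epsilon_0)\sim(q-1)\log L$. □

For $\tau\in[0,\infty]$, define

$$C(\tau)=\|r(\tau)\|^2+2\sum_{j\le q}(d_j-1)\frac{\|u_j(\tau)\|}{\|z_j\|}.$$

**Lemma 4.** *Let $\lambda$ minimize a criterion in (2.3). Consider a sequence of samples along which $\Sigma_n\to\Sigma$, $\tilde\sigma\to\sigma$ and $z_n\to z$, with $z_j\ne0$ for $j\le q$. Then $w_{nj}\to0$ for $j>q$, and every limit point $\tau\in[0,\infty]$ of $\tau_n$ satisfies $C(\tau)\le\inf C+2q$. In particular, these rules satisfy (2.1).*

**Proof.** Let $\mathrm{RSS}_0=\|Y-X\tilde\beta\|^2$ and $\Delta=(\mathrm{RSS}-\mathrm{RSS}_0)/\sigma^2$. Comparison with the zero vector shows that $\hat\beta$ is bounded uniformly in $\lambda$. Hence $df=O(\sqrt n)$ uniformly in $\lambda$. Up to increasing transformations, the three criteria are therefore

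$$\frac{\sigma^2\Delta}{\tilde\sigma^2}+2\,df,\qquad n\log\Big(1+\frac{\sigma^2\Delta}{\mathrm{RSS}_0}\Big)+2\,df,\qquad n\log\Big(1+\frac{\sigma^2\Delta}{\mathrm{RSS}_0}\Big)-2n\log\Big(1-\frac{df}n\Big).$$

Comparison with $\lambda=0$ shows that $\Delta$ and $df$ are bounded at the minimizer. Whenever they are bounded, each expression equals $\Delta+2\,df+o(1)$, and the relevant factors contribute $d-D+o(1)$ to $df$. Moreover, with $H_n$ the sample version of $H$,

$$\Delta=(z_{nb}-\hat u_{nb})^\top H_n(z_{nb}-\hat u_{nb})+g_{na}^\top\Sigma_{n,aa}^{-1}g_{na}.$$

Suppose first that $\tau_n\to\tau<\infty$ along a subsequence. Then the relevant weights vanish and Lemma 1 applies. Compare with any fixed $\tau'<\infty$. The numbers of selected irrelevant factors differ by at most $q$, so $C(\tau)\le C(\tau')+2q$.

Suppose next that $\tau_n\to\infty$. Since $g_n$ is bounded, $\hat u_{nb}=0$ eventually. The transformed criterion, less $2(d-D)$, is then

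$$C(\infty)+g_{na}^\top\Sigma_{n,aa}^{-1}g_{na}+o(1).$$

Again $C(\infty)\le C(\tau')+2q$. Now choose $\tau'$ with $\tau'\|z_j\|^{-\gamma}>\|A_j^\top\xi\|$ for all $j\le q$. At $\tau'$, eventually no irrelevant factor is selected, and the same quantity tends to $C(\infty)$. Hence $g_{na}\to0$ at the minimizer. Finally, $\|g_{nj}\|=w_{nj}$ for $j>q$, because $\hat\beta_j\ne0$ eventually.

The last assertion follows by the Skorokhod representation. □

### A.3. Proofs of the theorems

**Proof of Theorem 1.** Work in an eigenbasis of $K_1$, with eigenvalues $\kappa_1\ge\cdots\ge\kappa_D$. The matrix $S_t$ is diagonal, with nonincreasing entries $t\kappa_l/(1+t\kappa_l)$. So $\theta_t^\top\bar\xi$ is a convex combination of the partial sums $\sum_{l=0}^kv_l\xi_l$, $0\le k\le D$. These sums are distributed as a standard Brownian motion $W$ sampled at times in $[0,1]$. By (A.2) and Lemma 2(i), $R\le E\sup_{[0,1]}W^2$.

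Let $\vartheta$ be the exit time of $W$ from $[-1,1]$, so that $Ee^{-s\vartheta}=1/\cosh\sqrt{2s}$. Brownian scaling gives

$$E\sup_{[0,1]}W^2=E\vartheta^{-1}=\int_0^\infty\frac{ds}{\cosh\sqrt{2s}}=\int_0^\infty\frac{x\,dx}{\cosh x}=2G.$$

For the lower bound, take $D=m$, $\kappa_l=\rho^{2l}$ and $e=m^{-1/2}(1,\ldots,1)^\top$. At $t=\rho^{-2k-1}$, the matrix $S_t$ tends to the projection onto the first $k$ coordinates as $\rho\to0$. The two suprema in (A.4) coincide when $q=1$. Thus

$$R_{\rm ls}(1,m)\ge E\max_{k\le m}W_{k/m}^2\to2G.\qquad\square$$

**Proof of Theorem 2.** *Upper bounds.* By Lemma 2(i) and (ii),

$$\sup_w|T(w)|\le\tfrac12|\bar v^\top\bar\xi|+\tfrac12\max_k|Z_k|,$$

where the $Z_k$ are at most $(m+1)^q$ centered normal variables with variances at most one. By (A.2) and (A.5), $R\le\frac32+q\log(m+1)$. The asymptotic upper bound follows from Lemma 2(iii) and Lemma 3 with $L=m$.

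*Lower bounds.* Let $\omega(q,m)$ be the supremum of $E\sup_te^\top S_t\xi$ over the pairs $(A,e)$ allowed in (A.4). Then $R_{\rm all}\ge\omega^2$.

Use Example 1. Fix a small $\delta>0$ and put $h=\lceil\log^2m\rceil$. Let $\mathcal K$ consist of the integer vectors $k$ such that $k_1,\ldots,k_{q-1}$ are multiples of $h$ in $[0,m/q]$ and $\sum_{j\le q}k_j=m$. Then $\log|\mathcal K|\sim(q-1)\log m$. For $k\in\mathcal K$, the vectors $\{f_{ji}:i\le k_j\}$ almost surely span a hyperplane. Let $\nu_k$ be its unit normal, with first coordinate $\nu_{k1}\ge0$.

For $k\ne k'$, the two spanning sets share $m-h'$ vectors, where $h'=\|k-k'\|_1/2\ge h$. Given the shared vectors, the two normal lines are independent and uniform in a space of dimension $h'+1$. The spherical cap bound gives

$$P(|\nu_k^\top\nu_{k'}|>\delta)\le2e^{-h\delta^2/2}.$$

So with probability tending to one, $|\nu_k^\top\nu_{k'}|\le\delta$ for all pairs.

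Call $k$ *good* if $|\sqrt m\,\nu_{k1}-1|\le\delta$. Each $k$ is good with the same probability, which tends to some $\pi>0$. Hence the fraction of good $k$ is at least $\pi/2$ with probability at least $\pi/2-o(1)$. For large $m$, fix a realization with both properties.

Let $e$ be the first coordinate vector, and let $P_k$ be the projection onto the span of $\{f'_{ji}:i\le k_j\}$. That span has normal $\nu_k+(\sqrt m-1)\nu_{k1}e$. For good $k$ and large $m$, this normal is within $2\delta$ of $\nu_k+e$. The projection of $e$ orthogonal to $\nu_k+e$ is $(e-\nu_k)/2$, so

$$P_ke=(e-\nu_k)/2+O(\delta).$$

These vectors are therefore at mutual distances at least $2^{-1/2}-O(\delta)$.

The Sudakov–Fernique inequality states that the expected maximum of a centered Gaussian vector does not decrease when all variances of differences increase (Vershynin, 2018, Theorem 7.2.11). Comparison with independent normal variables gives

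$$E\max_{k\ \rm good}e^\top P_k\xi\ge\{\tfrac12-O(\delta)-o(1)\}\sqrt{2(q-1)\log m}.$$

At $t_j=\rho^{-2k_j-1}$, the matrix $S_t$ tends to $P_k$ as $\rho\to0$. Only finitely many $t$ are involved. Choosing $\rho$ small, and then the perturbation small, changes the expectation arbitrarily little. Letting $\delta\to0$ gives

$$\omega(q,m)^2\ge\{\tfrac12(q-1)-o(1)\}\log m,$$

which proves the limit.

For the uniform bound, take block diagonal matrices $A$ and optimize the split of $e$ between the blocks. This gives

$$\omega(q'+q'',m)^2\ge\omega(q',m)^2+\omega(q'',m)^2.$$

The choice $A=I$ shows that $\omega(2,m)\ge(2\pi)^{-1/2}$ for every $m$, where $\pi$ now has its usual meaning. Together with the asymptotic bound, this shows that $\omega(2,m)^2/\log(m+1)$ is bounded away from zero. Finally, $\omega(q,m)^2\ge\lfloor q/2\rfloor\,\omega(2,m)^2$. □

**Proof of Theorem 3.** *Upper bound.* Put $s_j^2=E\|z_j\|^2$. Let $\mathcal E$ be the event that $\|\xi\|^2\le m^4$ and $m^{-4}\le\|z_j\|/s_j\le m^4$ for all $j\le q$.

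The leading principal component of $z_j$ has variance at least $s_j^2/m$. This and Markov's inequality give $P(\mathcal E^c)=O(m^{-3})$. Since $|T(\tau)|\le\|\bar\xi\|$, the Cauchy–Schwarz inequality shows that $\mathcal E^c$ contributes $o(1)$ to (A.2).

On $\mathcal E$, fix $\tau\in(0,\infty)$ and let $t$ be as in Lemma 2(i). Put $t_j'=t_j+w_j^{-2}$ and $\Gamma=M_{t'}-M_t$. Since $M_{t'}\succeq I$ and $M_{t'}\succeq\Gamma\succeq0$, (A.1) gives

$$\|S_{t'}\xi-S_t\xi\|^2=\|M_{t'}^{-1}\Gamma r\|^2\le r^\top\Gamma r=\sum_j\frac{\|A_j^\top r\|^2}{w_j^2}\le q.$$

Thus $|T(\tau)|\le|\theta_{t'}^\top\bar\xi|+\sqrt q$.

Next, $w_j^2t_j=w_j\|u_j\|\le\|\xi\|^2/2$, so $1\le w_j^2t_j'\le m^4$ for $m\ge2$. Define $\ell_j(t)=\log(t_js_j^{-2\gamma})$ on $(0,\infty)^q$. Then $t'$ belongs to the nonrandom set

$$\mathcal T=\{t:|\ell_j(t)-\ell_q(t)|\le(8+16\gamma)\log m\ \text{ for all }j\}.$$

These functions satisfy (A.3). Indeed, if $t\le e^st'$ coordinatewise with $s\ge0$, then $M_t\preceq e^sM_{t'}$, and so $S_t-S_{t'}\preceq(1-e^{-s})I\preceq sI$. Lemma 3 with $L=(8+16\gamma)\log m$ gives the upper bound.

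*Lower bound.* Use Example 2 and let $N\to\infty$. Write $x\approx y$ if $x/y$ lies between $(\log N)^{-k}$ and $(\log N)^k$, for some $k$ depending only on $\gamma$. Let $\eta=(\eta_0,\ldots,\eta_N)$ be the part of $\xi$ in $\mathcal S_0$.

The matrix $(f_0,\ldots,f_N)$ and its inverse have norm at most $1+\sqrt N$. Hence $\|B_1\|\le1$, $\|B_2\|\le U^{1/2}$ and $\|B_1^{-1}\|\le U$. With probability tending to one, the following hold:

- $\|\xi\|\le2U^2$ and $\|\eta\|\le2\sqrt N$.
- The part of $\xi$ in the first two row blocks has norm at most $U$.
- On each $\mathcal S_l$ with $l\ge1$, and on the third row block, the squared norm of $\xi$ is within 10% of the dimension.
- $1/\log N\le\delta_j\|z_j\|\le\log N$ for $j=1,2$.

For the last item, recall that $z_b=A^{-1}\xi$. The final coordinate of $\delta_jz_j$ is standard normal, while the other coordinates of $z_j$ have norm $O(U^6)$. We work on this event. On it,

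$$w_2\approx(NU)^{-1/2}w_1\quad\text{for all }\tau\in(0,\infty).\tag{A.6}$$

The function $t_1=\|u_1(\tau)\|/w_1$ is continuous, vanishes for large $\tau$, and diverges as $\tau\to0$. So for each $1\le i\le N$ there is a $\tau_i$ at which $t_1=h^i$.

At $\tau_i$ we have $w_1^2=\|A_1^\top M_t^{-1}\xi\|^2$. Since $t_1\le U$, the third row block contributes between $0.2U^3$ and $1.1U^3$ to this quantity. The other blocks contribute $O(U^2)$. Therefore

$$w_1\approx U^{3/2},\qquad w_2\approx U/\sqrt N\qquad\text{at every }\tau_i.\tag{A.7}$$

To locate $t_2$, let $\psi(s)=\|A_2^\top M_t^{-1}\xi\|$ at $t=(h^i,sh^{-i})$. This function is nonincreasing, because $-\psi^2$ is the derivative in $t_2$ of the convex function $\xi^\top M_t^{-1}\xi$.

For $s\le N$, deleting the block $U^{-3}I$ from $A_2$ changes $M_t$ by at most $3U^{-5/2}$ in norm, and only on the first two row blocks. It therefore changes $M_t^{-1}\xi$ by $O(U^{-3/2})$ and $\psi$ by $o(1)$. After the deletion, $\mathcal S_l$ with $l\ge1$ contributes to $\psi(s)^2$ between 0.9 and 1.1 times

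$$\frac{U^2}{(1+h^{i-l}+sh^{l-i})^2}.$$

All other rows contribute $O(NU)$. Hence $\psi(1)\ge U/4$ and $\psi(N)\le2U/N$, and (A.7) gives $\psi(N)<w_2<\psi(1)$.

By (A.1), the actual value of $s$ at $\tau_i$ satisfies $\psi(s)\le w_2$, with equality if $s>0$. It follows that $1<s<N$.

After the same deletion, the block of $M_t$ on $\mathcal S_0$ is

$$I+\sum_{l=0}^N\kappa_lf_lf_l^\top,\qquad\kappa_l=N^{-4}(h^{i-l}+sh^{l-i}).$$

Here $\kappa_i\le N^{-2}$, and $\kappa_l\ge N^2$ for $l\ne i$. The vectors $f_l$ with $l\ne i$ span the orthogonal complement of $e_0+e_i$, and their smallest singular value is at least $(1+\sqrt N)^{-1}$. So the inverse of this block is within $O(1/N)$ of the projection onto $e_0+e_i$. Uniformly in $i$,

$$e_0^\top r(\tau_i)=\frac{\eta_0+\eta_i}2+O(N^{-1/2}).\tag{A.8}$$

Since $Au=\xi-r$ and $\max_i|\eta_i|/\sqrt{2\log N}\to_p1$, we obtain

$$E\sup_\tau\{e_0^\top Au(\tau)\}^2\ge\{\tfrac12-o(1)\}\log N.$$

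Both factors have size at most $2U^4=2N^{24N}$. Choose the largest $N$ for which this is at most $m$. Then $\log N\sim\log\log m$, and (A.4) completes the proof. □

**Proof of Theorem 4.** Use Example 3. We keep the symbol $\xi$ for the noise in the old rows, and write $(\zeta,\zeta',\xi')$ for the noise in the three new row blocks. All statements below hold outside an event whose probability tends to zero as $N\to\infty$. We also assume that $|\zeta|\le1$.

The new factor changes $z_1$ and $z_2$ by $O(U)$, and $z_3=(-\zeta,\zeta'/\delta_3,\xi'/J^2)$. So $1/\log N\le\delta_j\|z_j\|\le\log N$ for all three factors. Hence (A.6) still holds, and $w_3\approx U^{-4}w_1$.

Let $r^\circ(\tau)$ be the residual of the two-factor problem on the old rows, with the present weights. The previous proof used the weights only through (A.6), so its conclusions apply to $r^\circ$.

*Step 1: a point with a small criterion.* At $\tau_i$, the residual on $\mathcal S_i$ is the noise divided by $2+s>3$, up to $O(U^{-3/2})$. Since $\dim\mathcal S_i\ge U$, the two-factor fit has squared norm at least $U/3$. Its inner product with the residual is nonnegative by (A.1). Thus

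$$\|r^\circ(\tau_i)\|^2\le\|\xi\|^2-U/3.\tag{A.9}$$

By (A.8), $e_0^\top r^\circ(\tau_i)$ is above $\Lambda$ for some $i$ and below $-\Lambda$ for another. So some $\tau^*$ between two of the $\tau_i$ satisfies

$$e_0^\top r^\circ(\tau^*)=\Lambda\zeta.$$

The weights and the residual norm are nondecreasing in $\tau$, so (A.7) and (A.9) also hold at $\tau^*$.

The full solution at $\tau^*$ consists of the two-factor solution, a zero coefficient on the first column of $A_3$, and the one-factor solution for the other columns of $A_3$ on the last $J+1$ rows. Indeed, the first column of $A_3$ is orthogonal to the resulting residual, so (A.1) holds.

On the last $J$ rows, the residual has norm at most $w_3/J^2\le1$. The last $J$ coefficients have norm at most $\|\xi'\|/J^2\le2J^{-3/2}$. Since $w_3\approx U^{-5/2}$, (A.1) bounds the second coefficient of $u_3$ by $\|u_3\|\delta_3|\zeta'|/w_3\le\|u_3\|/2$. Therefore $\|u_3\|\le4J^{-3/2}$.

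For $j=1,2$ we have $\|u_j\|\le\|\xi\|^2/(2w_j)\le2U^4$. Hence $(d_j-1)\|u_j\|/\|z_j\|\le1$ for all three factors. The new rows add at most $\zeta^2+\zeta'^2+1$ to the squared residual. So

$$C(\tau^*)+6\le\|\xi\|^2-U/4.$$

*Step 2: every nearly optimal point has a large error.* Suppose that $\tau\in[0,\infty]$ satisfies $C(\tau)\le\inf C+6$. Then $C(\tau)\le\|\xi\|^2-U/4$, and so $\|r\|\le2U^2$.

If $u_1=u_2=0$, then $C(\tau)\ge\|\xi\|^2-\eta_0^2$, which is impossible. So (A.1) gives either $w_1\le\|A_1\|\|r\|\le2U^2$ or $w_2\le\|A_2\|\|r\|\le4U^{5/2}$. In both cases $w_3\le U^{-1/2}$.

Moreover, $2J\|u_3\|/\|z_3\|\le C(\tau)\le4U^4$, so $\|u_3\|\le U^{-1}$. Let $u_{31}$ be the first coefficient of $u_3$. Applying (A.1) to the first column of $A_3$ gives

$$|e_0^\top r/\Lambda-\zeta-u_{31}|\le w_3.$$

Thus $e_0^\top r=\Lambda\zeta+o(1)$. Uniformly over all such $\tau$,

$$T(\tau)=\frac{\xi_0+\eta_0-\Lambda\zeta}{\sqrt2}+o(1).$$

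*Step 3: conclusion.* We have $P(0.1\le|\zeta|\le1)>0.602$. So for large $N$, with probability at least 0.6, every $\tau$ with $C(\tau)\le\inf C+6$ satisfies

$$T(\tau)^2>\Lambda^2/400=(\log N)/1600.$$

By Lemmas 1 and 4, every weak limit of $T_n$ has the form $T(\tau)$ for such a random $\tau$. The portmanteau theorem gives

$$\liminf_{n\to\infty}P\{T_n^2>(\log N)/1600\}\ge0.6.$$

All factors have size at most $U^{16+4/\gamma}$. For the largest $N$ with $U^{16+4/\gamma}\le m$, we have $\log N\sim\log\log m$. This proves the first assertion. The second follows from it, Lemma 4 and Theorem 3. □
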